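# Power Prediction from t-Statistics: An Arcsine Rate and a Parity Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot experiment tests $n$ hypotheses. We want to predict the expected fraction rejected at a fixed threshold $t$ once the sample is $a>1$ times as large. For z-scores, the minimax mean squared error is known to be $n^{-1/a}$ up to logarithms. We ask what happens when the scores are t-statistics, with $\nu\ge2$ degrees of freedom in the pilot and $\nu'\ge2$ in the follow-up. Errors are normal, hypotheses are independent, and the law of effects and variances is unrestricted.

For fixed $\nu$ and $\nu'$, the exponent $1/a$ becomes $\frac2\pi\arcsin\frac1a$ if $\nu'$ is odd, and $\frac2\pi\arcsin\min\{1,(1+t^2/\nu')/a\}$ if $\nu'$ is even. Whenever this exponent is below one, we determine the minimax risk up to constants. For $\nu,\nu'\to\infty$ with $\nu=n^{o(1)}$, we find the exact exponent of the risk integrated over an interval of thresholds. It equals $1/a$ only when $\nu/\log n\to\infty$.

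# Chapter 1. Introduction

## 1.1 Motivation

A microarray pilot measures thousands of genes on a few subjects. Before paying for more subjects, one would like to know how many genes the larger experiment will declare significant. Sarkar (2010) studied this problem for scores $N(\mu_j,1)$. He gave a Fourier estimator of the future positive rate whose mean squared error, $n^{-1/a}$ up to logarithms, is minimax up to logarithms.

The scores in that application are t-statistics, since each gene has its own unknown variance. Section 3.3 of his thesis passes to the normal model by the usual approximation for moderate degrees of freedom. But power prediction is an inverse problem. Its difficulty depends on the far tail of a characteristic function, where the $t$ and normal laws are very different.

## 1.2 Main problem in detail

Our question is: *how well can future power be predicted from the t-statistics themselves, and how many degrees of freedom does the pilot need before the normal rate is correct?*

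The obstacle is that a mixture of noncentral $t$ laws is not a convolution, so there is no error characteristic function to divide by. We show that, on the variance-stabilized scale, the characteristic function of $\log\chi^2_\nu$ plays this role in both the upper and the lower bound.

## 1.3 Summary of results

The results hold in the model of §3.1, with $\nu,\nu'\ge 2$.

1. For fixed $\nu,\nu',a,t$, the minimax risk is $n^{-\gamma}$ up to logarithms, where $\gamma$ is the arcsine exponent in the abstract. When $\gamma<1$ we also find the exact power of $\log n$ (Theorems 4.1.1 and 4.2.1). An explicit estimator attains the rate.
2. The exponent does not depend on $\nu$, but it depends on the parity of $\nu'$. For odd $\nu'$ it is always below $1/a$. For even $\nu'$ and $a\le1+t^2/\nu'$, the rate is parametric up to logarithms. A larger follow-up can therefore be polynomially easier to predict than a smaller one.
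3. Suppose $\nu,\nu'\to\infty$, $\nu=n^{o(1)}$ and $\nu/\log n\to\rho\in[0,\infty]$. The risk integrated over thresholds has an explicit exponent. It increases strictly with $\rho$, from $\frac2\pi\arcsin\frac1a$ to $\frac1a$ (Theorem 4.3.1).

Chapter 2 reviews earlier work, and Chapter 3 develops the Fourier method. Chapter 4 contains the rates, which Chapter 5 evaluates for two designs. Chapter 6 discusses limitations. The longer proofs are in the appendix.

# Chapter 2. Review

## 2.1 Power prediction

The closest work is Sarkar (2010), from which we take the estimand and the idea of an optimized frequency kernel. Faridani (2024) estimates the gain in average power at a polynomial rate, allowing for publication bias. His theory assumes normal scores, and he examines $t$ scores by simulation. Efron (2007) and Brennan et al. (2020) also project discoveries from a pilot.

Butucea and Comte (2009) and Pensky (2017) treat linear functionals under additive noise, which does not cover our model. Ruppert et al. (2007) and Qu et al. (2012) fit mixtures of noncentral $t$ laws to microarray data. We know of no minimax rate for power prediction in such mixtures.

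## 2.2 The noncentral t distribution

The inverse hyperbolic sine is the classical variance stabilizer for this family (Laubscher, 1960). Formulas for the distribution function take different forms for even and odd degrees of freedom (Owen, 1965). Our results show that this distinction changes a minimax exponent.

The two laws in Lemma 3.3.2 are the lambda-prime and K-prime distributions (Lecoutre, 1999). The case $\eta_0=0$ of that lemma is the relation between $t$ and $F$ due to Cacoullos (1965). We have no reference for the general case or for Lemma 3.3.1, and we prove both.

Our lower bound perturbs a heavy-tailed density at high frequency, as in Fan (1991). Lemma A.1.1 uses the standard positivity argument for Weyl functions in Sturm–Liouville theory.

# Chapter 3. Methodology

Throughout, $\phi$ is the standard normal density and $\widehat b(\xi)=\int e^{i\xi\eta}b(\eta)\,d\eta$. The total variation norm of a signed measure is $\|\cdot\|$.

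## 3.1 Student model

Let $\nu,\nu'\ge2$ be integers, and put $q=\nu/2$ and $r=\nu'/2$. The pairs $(\mu_j,\sigma_j)$, $1\le j\le n$, are i.i.d. from an arbitrary law on $\mathbb R\times(0,\infty)$. Write $G$ for the law of $\mu_j$. We observe an estimate and its squared standard error,

$$X_j=\sigma_j(\mu_j+Z_j),\qquad S_j^2=\sigma_j^2W_j/q .$$

Here $Z_j\sim N(0,1)$ and $W_j\sim\mathrm{Gamma}(q,1)$ are independent of each other and of everything else. Given $\mu_j$, the statistic $T_j=X_j/S_j$ has the noncentral law $t_\nu(\mu_j)$.

## 3.2 Future sample and positive rate

The future statistic $T^f_j$ has law $t_{\nu'}(\sqrt a\,\mu_j)$, and we reject when $|T^f_j|>t$. The positive rate is

$$PR(t)=1-\int\Psi_t\,dG,\qquad \Psi_t(\mu)=P\big(|t_{\nu'}(\sqrt a\,\mu)|\le t\big).$$

The minimax risk is

$$\mathcal R_n(t)=\inf_{\widehat{PR}}\ \sup\ E\big(\widehat{PR}-PR(t)\big)^2 .$$

The supremum is over all laws of $(\mu,\sigma)$. The infimum is over all functions of $(X_j,S_j)_{j\le n}$, including those that pool variances. We define $\mathcal R_n[t_1,t_2]$ in the same way, with the squared error integrated over $t\in[t_1,t_2]$.

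## 3.3 A Fourier approach on the stabilized scale

Put $\eta=2\operatorname{arsinh}(T/\sqrt{2\nu})$. Then

$$\mu+Z=2\sqrt W\sinh(\eta/2),\qquad \cosh\eta=1+T^2/\nu .$$

Let $f_G$ be the density of $\eta$, extended linearly to finite signed measures $G$. The modulus of the characteristic function of $\log W$ is

$$\kappa(\xi)=\frac{|\Gamma(q+i\xi)|}{\Gamma(q)}=\prod_{k\ge0}\Big(1+\frac{\xi^2}{(q+k)^2}\Big)^{-1/2}.$$

For $\xi>0$, comparison with an integral gives

$$0<-(\log\kappa)'(\xi)=\sum_{k\ge0}\frac{\xi}{(q+k)^2+\xi^2}\le\frac\pi2. \tag{3.3.1}$$

For fixed $\nu$, Stirling's formula gives

$$\kappa(\xi)\asymp(1+|\xi|)^{q-1/2}e^{-\pi|\xi|/2}. \tag{3.3.2}$$

The next two lemmas replace the convolution structure. They are proved in §A.1 and §A.2.

**Lemma 3.3.1.** *For every probability measure $G$ and every real $\xi$, we have $|\widehat f_G(\xi)|\le\kappa(\xi)$.*

The bound is sharp, since $\eta-2\log\mu\to-\log W$ as $\mu\to\infty$.

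**Lemma 3.3.2.** *Fix $\eta_0\in\mathbb R$, and let $\mu=2\sqrt{W_0}\sinh(\eta_0/2)+Z_0$, where $(W_0,Z_0)$ is an independent copy of $(W,Z)$. Then $\eta$ has the law of $\eta_0+\log(W_0/W)$.*

Let $k(\mu\mid\eta_0)$ be the density of this $\mu$. For integrable $b$, put $Qb(\mu)=\int k(\mu\mid\eta_0)b(\eta_0)\,d\eta_0$. The lemma says that

$$\widehat f_{Qb}=\kappa^2\,\widehat b. \tag{3.3.3}$$

## 3.4 The positive rate in the frequency domain

We connect the two experiments through the holomorphic function

$$Y_G(c)=c^{-1/2}\int e^{-\mu^2/(2c)}\,dG(\mu),\qquad \operatorname{Re}c>0 .$$

For $v>0$ and $y=(\mu+Z)^2/2$, we have $T^2/\nu=y/W$ and

$$\frac1{\Gamma(q)}\int_0^\infty (vw-y)_+^{q-1}e^{-w}\,dw=v^{q-1}e^{-y/v},$$

where $x_+^0=1\{x>0\}$. Averaging over $Z$ and $\mu$ gives

$$E\,(v-T^2/\nu)_+^{q-1}=v^{q-1/2}\,Y_G(1+v). \tag{3.4.1}$$

**The future sample.** Let $A$ be the distribution function of $(T^f)^2/\nu'$. Let $\mathcal I^\alpha g(v)=\Gamma(\alpha)^{-1}\int_0^v(v-s)^{\alpha-1}g(s)\,ds$, with $\mathcal I^0$ the identity. Applied to $T^f$, identity (3.4.1) reads

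$$\Gamma(r)\,\mathcal I^{r-1}A(v)=a^{-1/2}v^{r-1/2}\,Y_G\big((1+v)/a\big).$$

Let $D^{r-1}$ be the ordinary derivative when $\nu'$ is even, and $(d/dv)^{r-1/2}\mathcal I^{1/2}$ when $\nu'$ is odd. In both cases it inverts $\mathcal I^{r-1}$. With $v_0=t^2/\nu'$, we obtain

$$\int\Psi_t\,dG=\Lambda_t[Y_G],\qquad 
\Lambda_t[y]:=\frac{1}{\sqrt a\,\Gamma(r)}\,D^{r-1}\Big[v^{r-1/2}\,y\Big(\frac{1+v}a\Big)\Big]_{v=v_0}. \tag{3.4.2}$$

The functional $\Lambda_t$ is bounded on $C^{\lfloor r\rfloor}[1/a,(1+v_0)/a]$. For odd $\nu'$, this follows by writing $\mathcal I^{1/2}g(v)=\sqrt{v/\pi}\int_0^1(1-s)^{-1/2}g(sv)\,ds$. If $y$ vanishes near $(1+v_0)/a$, differentiation under the integral gives

$$\Lambda_t[y]=\frac{\sin\pi r}{\pi\sqrt a}\int_0^{v_0}\frac{v^{r-1/2}}{(v_0-v)^{r}}\;y\Big(\frac{1+v}a\Big)\,dv. \tag{3.4.3}$$

The factor $\sin\pi r$ causes the parity effect. For even $\nu'$, the positive rate depends on $Y_G$ only near $(1+v_0)/a$. For odd $\nu'$, it depends on $Y_G$ all the way down to $1/a$.

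**The current sample.** The map $\cosh$ sends the strip $|\operatorname{Im}\eta|<\pi/2$ onto the right half-plane, identifying only $\pm\eta$. Hence

$$F_\xi(\cosh\eta)=\frac{\cos\xi\eta}{\cosh(\eta/2)}$$

defines a holomorphic function on $\operatorname{Re}z>0$. Since $|\cosh\eta\pm1|=\cosh(\operatorname{Re}\eta)\pm\cos(\operatorname{Im}\eta)$,

$$|F_\xi(z)|\le\sqrt2\,e^{|\xi|\vartheta(z)},\qquad \vartheta(z)=\arccos\frac{|z+1|-|z-1|}2<\frac\pi2. \tag{3.4.4}$$

Note that $\cos\vartheta(z)$ is 1-Lipschitz and equals $\min(z,1)$ for real $z>0$. Define

$$M(\xi,c)=\sqrt2\int_{-1}^1(1-s^2)^{q-1}F_\xi\big(1+(c-1)s^2\big)\,ds,\qquad m_t(\xi)=\Lambda_t[M(\xi,\cdot)].$$

The multiplier $m_t$ is real and even.

**Lemma 3.4.1.** *For every finite signed measure $G$ and $\operatorname{Re}c>0$,*

$$Y_G(c)=\frac1{2\pi}\int M(\xi,c)\widehat f_G(\xi)\,d\xi,\qquad \int\Psi_t\,dG=\frac1{2\pi}\int m_t(\xi)\widehat f_G(\xi)\,d\xi .$$

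*Proof.* For real $c>1$, (3.4.1) says that $Y_G(c)=\int g_cf_G$, where $g_c(\eta)=(c-1)^{1/2-q}(c-\cosh\eta)_+^{q-1}$. The substitution $\sinh(\eta/2)=s\sqrt{(c-1)/2}$ shows that $\widehat g_c=M(\cdot,c)$. Fourier inversion of $f_G$ then gives the first formula for $c>1$.

By Lemma 3.3.1, (3.3.2) and (3.4.4), the integral converges locally uniformly on $\operatorname{Re}c>0$. The formula therefore extends by analytic continuation. Derivatives also converge locally uniformly, so we may apply $\Lambda_t$ under the integral. □

We need two more facts about $M$. For $c=\cos\theta\in(0,1)$, the substitution $\sin(y/2)=s\sqrt{(1-c)/2}$ gives an integral of Mehler–Dirichlet type:

$$M(\xi,c)=\frac1{\sqrt{1-c}}\int_{-\theta}^{\theta}e^{\xi y}\Big(\frac{\cos y-c}{1-c}\Big)^{q-1}dy. \tag{3.4.5}$$

Also, $F_\xi(z)={}_2F_1(\frac12+i\xi,\frac12-i\xi;\frac12;\frac{1-z}2)$ (Olver et al., 2010, §15.4). This series has positive coefficients, so for $0<c_0<1$,

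$$|M(\xi,c)|\le M(\xi,c_0)\qquad\text{whenever }|1-c|\le1-c_0. \tag{3.4.6}$$

# Chapter 4. Main Results

Our estimator is

$$\widehat{PR}(t)=1-\frac1{2\pi}\int\omega(\xi)\,m_t(\xi)\,\frac1n\sum_{j=1}^n\cos(\xi\eta_j)\,d\xi,\qquad \omega=\frac{n\kappa^2}{1+n\kappa^2}.$$

It uses only the t-statistics and has no tuning parameter. Replacing $\kappa$ by $e^{-\xi^2/2}$ in $\omega$ gives the kernel of Sarkar (2010).

## 4.1 Estimating the positive rate for fixed degrees of freedom

**Lemma 4.1.1.** *For all $n,\nu,\nu',a,t$ and $G$,*

$$\mathrm{MSE}\big(\widehat{PR}(t)\big)^{1/2}\le\frac1\pi\int_0^\infty|m_t(\xi)|\min\{n^{-1/2},\kappa(\xi)\}\,d\xi .$$

*Proof.* By Lemma 3.3.1, $\omega(\xi)n^{-1}\sum_j\cos\xi\eta_j$ estimates $\operatorname{Re}\widehat f_G(\xi)$ with mean squared error at most

$$\frac{\omega^2}n+(1-\omega)^2\kappa^2=\frac{\kappa^2}{1+n\kappa^2}.$$

Apply Lemma 3.4.1 and Minkowski's inequality. □

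Define

$$(c_*,\ \ell)=\begin{cases}\big(1/a,\ \ -\nu'-2\big)&\text{if }\nu'\text{ is odd},\\[2pt] \big((1+t^2/\nu')/a,\ \ \nu'-3\big)&\text{if }\nu'\text{ is even}.\end{cases}$$

When $c_*<1$, put

$$\gamma=\frac2\pi\arcsin c_*,\qquad \varepsilon_n=\big(n\log^{\nu-1}n\big)^{-\gamma}(\log n)^{\ell}.$$

**Lemma 4.1.2.** *Fix $\nu,\nu'\ge2$, $a>1$ and $t>0$. If $c_*<1$, there is a constant $K\ne0$ such that*

$$m_t(\xi)\sim K\,\xi^{(\ell+1-\nu)/2}\,e^{\xi\arccos c_*}\qquad(\xi\to+\infty).$$

*If $c_*\ge1$, then $|m_t(\xi)|\le C(1+|\xi|)^{\nu'-2}$.*

The proof is in §A.3.

**Theorem 4.1.1.** *Fix $\nu,\nu'\ge2$, $a>1$ and $t>0$. There is $C=C(\nu,\nu',a,t)$ such that, for all large $n$ and every law of $(\mu,\sigma)$,*

$$\mathrm{MSE}\big(\widehat{PR}(t)\big)\le\begin{cases}C\,\varepsilon_n&\text{if }c_*<1,\\ C\,n^{-1}(\log n)^{2\nu'-2}&\text{if }c_*\ge1.\end{cases}$$

*Proof.* Define $u_n>0$ by $n\kappa(u_n)^2=1$. By (3.3.2), $u_n\asymp\log n$ and $e^{\pi u_n}\asymp n\log^{\nu-1}n$. Split the integral in Lemma 4.1.1 at $u_n$.

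If $c_*<1$, then $0<\arccos c_*<\pi/2$. The integrand grows exponentially up to $u_n$ and decays exponentially after it, so both parts are $O(n^{-1/2}|m_t(u_n)|)$. Since $\frac2\pi\arccos c_*=1-\gamma$,

$$n^{-1}m_t(u_n)^2\asymp n^{-1}(\log n)^{\ell+1-\nu}\big(n\log^{\nu-1}n\big)^{1-\gamma}=\varepsilon_n. \tag{4.1.1}$$

If $c_*\ge1$, both parts are $O(n^{-1/2}u_n^{\nu'-1})$. □

## 4.2 Lower bound for the minimax rate

**Theorem 4.2.1.** *Fix $\nu,\nu'\ge2$, $a>1$ and $t>0$. If $c_*<1$, then*

$$\mathcal R_n(t)\asymp\big(n\log^{\nu-1}n\big)^{-\frac2\pi\arcsin c_*}(\log n)^{\ell}.$$

*If $c_*\ge1$, then $\mathcal R_n(t)\ge 1/(Cn)$.*

We need a perturbation of $G$ that is concentrated at one frequency and attains Lemma 3.3.1 up to a constant. For $u\ge1$, set

$$b_u(\eta)=\phi(\eta)\big(\cos u\eta-e^{-u^2/2}\big),\qquad H_u=\kappa(u)^{-2}Qb_u .$$

The signed measure $H_u$ has total mass zero. By (3.3.3), $d_u:=\widehat f_{H_u}$ is even, and

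$$d_u(\xi)=\frac{\kappa(\xi)^2}{2\kappa(u)^2}\,e^{-(\xi-u)^2/2}\big(1-e^{-u\xi}\big)^2\qquad(\xi\ge0).$$

Hence (3.3.1) gives, with an absolute constant $C$,

$$d_u\ge0,\qquad d_u+|d_u'|\le Ce^{-(|\xi|-u)^2/4},\qquad d_u\ge C^{-1}\ \text{ on }[u,u+1]. \tag{4.2.1}$$

The next two lemmas are proved in §A.4 and §A.5. Their constants do not depend on $\nu$.

**Lemma 4.2.1.** *For $u\ge1$, we have $\|H_u\|\le C/\kappa(u)$.*

**Lemma 4.2.2.** *Suppose $u\ge1$ and $n\kappa(u)^2\ge1$, and put $\Delta(t)=n^{-1/2}\int\Psi_t\,dH_u$. Then*

$$\mathcal R_n(t)\ge C^{-1}\Delta(t)^2,\qquad \mathcal R_n[t_1,t_2]\ge C^{-1}\int_{t_1}^{t_2}\Delta(t)^2\,dt .$$

*Proof of Theorem 4.2.1.* Let $c_*<1$ and take $u=u_n$. By Lemma 3.4.1, $\Delta(t)=(2\pi\sqrt n)^{-1}\int m_td_{u_n}$. By Lemma 4.1.2, $m_t$ has one sign outside a fixed interval, and that interval contributes $O(1)$ to the integral. So (4.2.1) gives $|\Delta(t)|\ge C^{-1}n^{-1/2}|m_t(u_n)|$. Now use Lemma 4.2.2, (4.1.1) and Theorem 4.1.1.

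For the bound $1/(Cn)$, restrict $G$ to two points at which $\Psi_t$ differs. Even with the $\mu_j$ observed, the problem is then to estimate a binomial proportion. □

## 4.3 Estimating the positive rate for growing degrees of freedom

For $0<c\le1$, let

$$J_c(x)=\int_0^x\arcsin\frac{cs}{\sqrt{1+s^2}}\,ds .$$

For $0<\rho<\infty$, let $x_\rho$ solve $J_1(x_\rho)=1/\rho$. Define

$$\gamma_\rho(c)=\frac{J_c(x_\rho)}{J_1(x_\rho)},\qquad \gamma_0(c)=\frac2\pi\arcsin c,\qquad\gamma_\infty(c)=c .$$

**Theorem 4.3.1.** *Fix $a>1$ and $0<t_1<t_2$. Suppose that $\nu,\nu'\to\infty$, $\log\nu=o(\log n)$ and $\nu/\log n\to\rho\in[0,\infty]$. Then*

$$\mathcal R_n[t_1,t_2]=n^{-\gamma_\rho(1/a)+o(1)},$$

*and $\widehat{PR}$ attains this rate. The exponent $\gamma_\rho(1/a)$ is continuous and strictly increasing in $\rho\in[0,\infty]$.*

The proof is in §A.6. In this setting, letting $\nu\to\infty$ does not by itself restore the normal exponent. For $\nu=o(\log n)$, the exponent is the same as for fixed $\nu$ and odd $\nu'$.

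# Chapter 5. Applications

Consider a one-sample pilot with four replicates, followed by a two-sided 5% t-test with $N$ replicates. Here $\nu=3$, $\nu'=N-1$ and $a=N/4$. The minimax exponents are as follows.

| $N$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| Student model | 1 | 0.46 | 1 | 0.33 | 0.53 | 0.26 | 0.37 | 0.22 |
| Normal model | 0.80 | 0.67 | 0.57 | 0.50 | 0.44 | 0.40 | 0.36 | 0.33 |

The positive rate with seven replicates can be predicted at a nearly parametric rate, while that with six cannot. These are exponents as $n\to\infty$. The constants and logarithmic factors also depend on $N$, so the table does not rank the risks at a given $n$.

The colon data example of Sarkar (2010) has $n=2000$, a pilot of 31 samples ($\nu=29$) and $a=2$. Taking $\rho=29/\log2000\approx3.8$ gives $\gamma_\rho(1/2)\approx0.49$, close to the normal value $0.5$. At $\rho=0$ the exponent is $1/3$.

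# Chapter 6. Conclusion and Future Work

Estimating a separate variance for each hypothesis changes the polynomial rate of power prediction. With fixed degrees of freedom, the exponent is an arcsine that depends on the parity of $\nu'$. With growing degrees of freedom, the integrated risk approaches the normal rate on the scale $\nu\asymp\log n$.

We have not determined the logarithmic factor when $c_*\ge1$. The lower bound in Theorem 4.3.1 is proved only for integrated loss. Also, to cover estimators that use the $S_j$, our lower bounds take widely dispersed variances. It would be useful to know how much of the normal rate can be recovered when the variances are assumed comparable.

# Appendix A. Proofs

## A.1 Proof of Lemma 3.3.1

Use the coordinates $x=\sqrt w\,e^{\eta/2}$ and $y=\sqrt w\,e^{-\eta/2}$ on $(0,\infty)^2$. Then $xy=w$ and $z:=x-y=2\sqrt w\sinh(\eta/2)$. The Jacobians are

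$$dz\,dw=(x+y)\,dx\,dy,\qquad dw\,d\eta=2\,dx\,dy .$$

In these coordinates the exponential factors separate:

$$e^{-w}\phi(z-\mu)=\phi(\mu)\,e^{\mu x-x^2/2}\,e^{-\mu y-y^2/2}. \tag{A.1.1}$$

For $\operatorname{Re}p>0$, put $I_p(\mu)=\int_0^\infty x^{p-1}e^{\mu x-x^2/2}\,dx$. Then $I_p'=I_{p+1}$, and integration by parts gives $I_p''=\mu I_p'+pI_p$.

**Lemma A.1.1.** *Let $\operatorname{Re}p\ge\frac12$ and $\operatorname{Im}p\ge0$. Then $I_p$ has no real zero, and $R_p=I_p'/I_p$ satisfies*

$$\operatorname{Im}R_p(\mu)\ge0,\qquad \operatorname{Re}R_p(\mu)\ge\max(0,\mu/2)\qquad(\mu\in\mathbb R).$$

*Moreover, $|R_p(-\mu)|\le|p|/\mu$ for $\mu>0$.*

*Proof.* We have $(\phi I_p')'=p\phi I_p$, and $I_p,I_p'$ are bounded on the negative half-line. Hence

$$\phi(\mu)I_p'(\mu)\overline{I_p(\mu)}=\int_{-\infty}^\mu\phi\,\big(|I_p'|^2+p|I_p|^2\big).$$

The right side has positive real part and nonnegative imaginary part. So $I_p(\mu)\neq0$, and $R_p$ lies in the closed first quadrant.

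Next, $U=e^{-\mu^2/4}I_p$ solves $U''=(p-\frac12+\frac{\mu^2}4)U$. The same integration gives $\operatorname{Re}(U'\bar U)\ge0$, which is $\operatorname{Re}R_p\ge\mu/2$.

Finally, the differential equation gives $p/R_p(-\mu)=\mu+R_{p+1}(-\mu)$. The real part of the right side is at least $\mu$. □

Write $\Gamma(p)=\iint w^{p-1}e^{-w}\phi(z-\mu)\,dz\,dw$ and use (A.1.1). This gives

$$\Gamma(p)=\phi(\mu)I_p(\mu)I_p(-\mu)\,\big[R_p(\mu)+R_p(-\mu)\big]. \tag{A.1.2}$$

Let $\xi\ge0$ and $p=q+i\xi$. Since $e^{i\xi\eta}=(x/y)^{i\xi}$, the same computation gives

$$\Gamma(q)\,E_\mu e^{i\xi\eta}=\phi(\mu)I_p(\mu)\overline{I_p(-\mu)}\,\big[R_p(\mu)+\overline{R_p(-\mu)}\big].$$

Therefore

$$\frac{|E_\mu e^{i\xi\eta}|}{\kappa(\xi)}=\frac{|R_p(\mu)+\overline{R_p(-\mu)}|}{|R_p(\mu)+R_p(-\mu)|}\le1,$$

because $R_p(\mu)$ and $R_p(-\mu)$ both have nonnegative imaginary part. Conjugation covers $\xi<0$. Averaging over $G$ finishes the proof. □

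## A.2 Proof of Lemma 3.3.2

Put $\alpha=\eta_0/2$, $V_0=\sqrt{2W_0}$ and $V=\sqrt{2W}$. The last two are independent $\chi_\nu$ variables. The event $\eta/2\le\beta$ is

$$(Z+Z_0)/\sqrt2\le V\sinh\beta-V_0\sinh\alpha .$$

So the density of $\eta/2$ at $\beta$ is $\cosh\beta\;E\big[V\phi(V\sinh\beta-V_0\sinh\alpha)\big]$.

Substitute $x=V_0\cosh\alpha$ and $y=V\cosh\beta$, and put $\tau=\tanh\alpha\tanh\beta$. Up to a factor depending only on $\nu$, the density becomes

$$(\cosh\alpha\cosh\beta)^{-\nu}\int_0^\infty\!\!\int_0^\infty y\,(xy)^{\nu-1}e^{-(1-\tau)xy}\,\phi(x-y)\,dx\,dy .$$

By symmetry, we may replace the first factor $y$ by $(x+y)/2$. In the variables $(x-y,xy)$, the double integral is then $\frac12\Gamma(\nu)(1-\tau)^{-\nu}$. Thus the density is proportional to $\cosh^{-\nu}(\beta-\alpha)$, as is the density of $\alpha+\frac12\log(W_0/W)$. □

## A.3 Proof of Lemma 4.1.2

In (3.4.5), put $y=\theta(1-s)$ and use $\cos y-\cos\theta=2\sin(\theta s/2)\sin(\theta(2-s)/2)$. This gives

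$$M(\xi,\cos\theta)=e^{\xi\theta}\int_0^2e^{-\xi\theta s}\,[s(2-s)]^{q-1}L(s,\theta)\,ds .$$

Here $L$ is continuous, positive for real $\theta$, and holomorphic in $\theta$ on a complex neighborhood of $(0,\pi/2)$. The identity extends to that neighborhood. Rescaling $s$ by $\xi$ and using dominated convergence, we get

$$M(\xi,c)=\xi^{-q}e^{\xi\arccos c}B_\xi(c),\qquad B_\xi\to B\quad(\xi\to\infty). \tag{A.3.1}$$

The convergence is locally uniform on a complex neighborhood of $(0,1)$, and $B>0$ on $(0,1)$. Hence all derivatives of $B_\xi$ converge too.

**Even $\nu'$ with $c_*<1$.** By (3.4.2), $m_t(\xi)$ is a fixed linear combination of the $\partial_c^jM(\xi,c_*)$, $j\le r-1$, with nonzero top coefficient. By (A.3.1) the top derivative dominates, so $m_t(\xi)\sim K\xi^{r-1-q}e^{\xi\arccos c_*}$. Here $r-1-q=(\ell+1-\nu)/2$.

**Odd $\nu'$.** Choose $\delta>0$ with $1/a+2\delta<\min\{1,(1+v_0)/a\}$. Let $\chi$ be a smooth function equal to one for $c\le1/a+\delta$ and to zero for $c\ge1/a+2\delta$.

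Apply (3.4.3) to $\chi M$, noting that $\sin\pi r=\pm1$. The function $\arccos((1+v)/a)$ has derivative at most $-1/a$ on the range of integration. Using (A.3.1) and rescaling $v$ by $\xi$, we get

$$\Lambda_t[\chi M(\xi,\cdot)]\sim K\xi^{-q-r-1/2}e^{\xi\arccos(1/a)},\qquad K\ne0 .$$

Here $-q-r-\frac12=(\ell+1-\nu)/2$.

If $c$ is within $\delta/2$ of $[1/a+\delta,\infty)$, so is $1+(c-1)s^2$ for $|s|\le1$. Then (3.4.4) gives $|M(\xi,c)|\le Ce^{\xi\arccos(1/a+\delta/2)}$. By Cauchy's estimates and the boundedness of $\Lambda_t$, the same bound holds for $\Lambda_t[(1-\chi)M(\xi,\cdot)]$. This term is therefore negligible.

**Even $\nu'$ with $c_*\ge1$.** Suppose $|c-c_*|\le\frac12(1+|\xi|)^{-2}$. Then $z=1+(c-1)s^2$ is within the same distance of $[1,\infty)$, so $\vartheta(z)\le C/(1+|\xi|)$. Hence $|M(\xi,c)|\le C$ on this disc. Cauchy's estimates give $|m_t(\xi)|\le C(1+|\xi|)^{2(r-1)}$. □

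## A.4 Proof of Lemma 4.2.1

All constants in this proof are absolute. For real $\xi$, put $p=q-\frac12+i\xi$. Since $\nu\ge2$, we have $\operatorname{Re}p\ge\frac12$. Using (A.1.1) and $dw\,d\eta=2\,dx\,dy$,

$$h_\xi(\mu):=\int e^{(i\xi-1/2)\eta}\,k(\mu\mid\eta)\,d\eta=\frac{2\phi(\mu)}{\Gamma(q)}\,I_p(\mu)\,\overline{I_p'(-\mu)},$$

and the integral converges absolutely. For $\mu>0$, (A.1.2) and Lemma A.1.1 (conjugated if $\xi<0$) give

$$|h_\xi(\mu)|=\frac{2|\Gamma(p)|}{\Gamma(q)}\,\frac{|R_p(-\mu)|}{|R_p(\mu)+R_p(-\mu)|}\le\frac{2|\Gamma(p)|}{\Gamma(q)}\min\Big\{1,\frac{2|p|}{\mu^2}\Big\}.$$

By Stirling's formula, $|p|^{1/2}|\Gamma(p)|\le C|\Gamma(p+\frac12)|$ on $\operatorname{Re}p\ge\frac12$. Consequently,

$$\int_0^\infty|h_\xi(\mu)|\,d\mu\le C\kappa(\xi).$$

Fourier inversion of a Gaussian gives

$$\phi(\eta)e^{iu\eta}=\frac{e^{1/8}}{2\pi}\int e^{-(\xi-u)^2/2-i(\xi-u)/2}\;e^{(i\xi-1/2)\eta}\,d\xi .$$

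Apply $Q$ and take real parts. The function $Q[\phi\cos(u\,\cdot)]$ is even, so by (3.3.1),

$$\|Q[\phi\cos(u\,\cdot)]\|\le C\int e^{-(\xi-u)^2/2}\kappa(\xi)\,d\xi\le C\kappa(u).$$

The remaining term of $Qb_u$ has norm $e^{-u^2/2}\le Ce^{-\pi u/2}\le C\kappa(u)$. Dividing by $\kappa(u)^2$ proves the lemma. □

## A.5 Proof of Lemma 4.2.2

Let $H=\delta n^{-1/2}H_u$, where $\delta>0$ is a small absolute constant. By Lemma 4.2.1, $\|H\|\le1$. The positive and negative parts $H^\pm$ each have mass $\|H\|/2$. Let $b$ be the standard Cauchy density, and define the probability measures

$$G_1=(1-\|H\|/2)\,Qb+H^+,\qquad G_0=(1-\|H\|/2)\,Qb+H^- .$$

Their positive rates differ by $\delta|\Delta(t)|$.

By Lemma 3.3.2, $f_{Qb}$ is the convolution of $b$ with the law of $\log(W_0/W)$. That law is centered and has variance $2\sum_{k\ge0}(q+k)^{-2}\le\pi^2/3$. Chebyshev's inequality therefore gives $f_{G_0}(\eta)\ge C^{-1}(1+\eta^2)^{-1}$. By Plancherel's theorem and (4.2.1), for small $\delta$,

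$$\int\frac{(f_{G_1}-f_{G_0})^2}{f_{G_0}}\le\frac{C\delta^2}{n}\int\big(d_u^2+d_u'^2\big)\le\frac1{2n}.$$

The two laws of $(T_j)_{j\le n}$ thus have $\chi^2$-divergence at most $e^{1/2}-1<1$. Their total variation distance is at most $1/2$.

To account for the $S_j$, we use the usual Hunt–Stein device. Under both hypotheses, take $\log\sigma$ uniform on $[-K,K]$ and independent of $\mu$. Observing $(X,S)$ is equivalent to observing $(T,\log\sigma+\frac12\log(W/q))$. The law of this pair is within $E|\log(W/q)|/(4K)$ in total variation of the law of $(T,\log\sigma)$, whose second coordinate is uninformative. For $K$ large enough, the two laws of the full data are within distance $3/4$.

By Le Cam's two-point inequality, every estimator has mean squared error at least $\delta^2\Delta(t)^2/16$ on average over the two hypotheses. The hypotheses do not depend on $t$, so we may also integrate this bound over $t$. □

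## A.6 Proof of Theorem 4.3.1

**The exponent.** Fix $0<c<1$ and write $\arcsin s=\sum_k a_ks^{2k+1}$, where all $a_k>0$. The ratio $\arcsin(cs)/\arcsin s$ is the average of $c^{2k+1}$ with weights proportional to $a_ks^{2k+1}$. It therefore decreases strictly on $(0,1]$, from $c$ to $\frac2\pi\arcsin c$.

It follows that $J_c(x)/J_1(x)$ decreases strictly on $(0,\infty)$, with the same limits. Since $x_\rho$ decreases in $\rho$, this proves the last assertion of the theorem. Also, $\gamma_\rho(c)$ is continuous in $c$ for each $\rho$.

**Bounds on $\kappa$ and $M$.** Put $h=q-1$, which we may assume is at least one. Comparing the sum in (3.3.1) with the integral over $[h,\infty)$ gives

$$\arctan\frac\xi h-\frac{\xi}{h^2+\xi^2}\le-(\log\kappa)'(\xi)\le\arctan\frac\xi h .$$

Since $J_1'=\arctan$, it follows that for $x\ge0$,

$$e^{-hJ_1(x)}\le\kappa(hx)\le(1+x)\,e^{-hJ_1(x)}. \tag{A.6.1}$$

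The concave function $y\mapsto xy+\log\frac{\cos y-c}{1-c}$ is maximized where $\sin y=x(\cos y-c)$. That point is

$$y_c(x)=\arctan x-\arcsin\frac{cx}{\sqrt{1+x^2}}\ \ge\ (1-c)\arctan x .$$

The maximum vanishes at $x=0$ and has derivative $y_c(x)$ in $x$. It therefore equals $J_1(x)-J_c(x)$, and (3.4.5) gives

$$\frac{y_c(x)}{1+hx\,y_c(x)}\ \le\ \sqrt{1-c}\;M(hx,c)\,e^{-h(J_1(x)-J_c(x))}\ \le\ \pi. \tag{A.6.2}$$

For the lower bound, we integrate over $[0,y_c(x)]$ and use that $\cos y$ decreases there.

Define $x_n$ by $2hJ_1(x_n)=\log n$, and put $u=hx_n$. Then $u\ge(\log n)/\pi$, and $n\kappa(u)^2\ge1$ by (A.6.1). For large $n$ we have $1/h\le x_n\le C\log n$, and $h=n^{o(1)}$. Moreover, $J_c(x_n)/J_1(x_n)\to\gamma_\rho(c)$. Thus, for each fixed $c\in(0,1)$,

$$e^{-hJ_c(x_n)}=n^{-\gamma_\rho(c)/2+o(1)},\qquad n^{-1/2}M(u,c)=n^{-\gamma_\rho(c)/2+o(1)}. \tag{A.6.3}$$

**A bound on $\Lambda_t$.** Fix $0<\delta<1/a$ and put $c_\delta=1/a-\delta$. Suppose $y$ is holomorphic and $|y|\le K$ on the closed disc $|c-1/a|\le\delta$. Then $y((1+v)/a)=\sum_jy_jv^j$ with $|y_j|\le K\delta^{-j}$. For large $r$, termwise application of (3.4.2) gives

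$$\Lambda_t[y]=\frac1{\sqrt a}\sum_{j\ge0}y_j\,\frac{\Gamma(r+j+\frac12)}{\Gamma(r)\,\Gamma(j+\frac32)}\Big(\frac t{\sqrt{2r}}\Big)^{2j+1}.$$

Use $\Gamma(r+\frac12)\le\sqrt r\,\Gamma(r)$, $\Gamma(j+\frac32)\ge j!/2$ and the binomial series. For large $r$, the sum is holomorphic on the complex disc $|t|\le2t_2$, and there

$$|\Lambda_t[y]|\le\sqrt2\,|t|\,K\Big(1-\frac{|t|^2}{2r\delta}\Big)^{-r-1/2}\le C_\delta K. \tag{A.6.4}$$

Its derivative at $t=0$ is $\big(\sqrt{2/(\pi a)}+o(1)\big)\,y(1/a)$.

**Upper bound.** By (3.4.6) and (A.6.4), $|m_t(\xi)|\le C_\delta M(\xi,c_\delta)$ for $t\le t_2$. Write $c=c_\delta$. Insert (A.6.1) and (A.6.2) in Lemma 4.1.1, and split the integral at $x_n$. Since $J_1-J_c$ is increasing,

$$\mathrm{MSE}^{1/2}\le C_\delta\,h\,e^{-hJ_c(x_n)}\Big[x_n+\int_{x_n}^\infty(1+x)\,e^{-h(J_c(x)-J_c(x_n))}\,dx\Big].$$

Convexity gives $J_c(x)-J_c(x_n)\ge J_c(x-x_n)$, so the bracket is at most $C_\delta(1+x_n)$. By (A.6.3), the mean squared error is at most $n^{-\gamma_\rho(c_\delta)+o(1)}$, uniformly in $G$ and $t\le t_2$. Now let $\delta\downarrow0$.

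**Lower bound.** Let $Y=n^{-1/2}Y_{H_u}$, so that $\Delta(t)=\Lambda_t[Y]$ in Lemma 4.2.2. By Lemma 3.4.1,

$$Y(c)=\frac1{2\pi\sqrt n}\int M(\xi,c)\,d_u(\xi)\,d\xi .$$

For real $c\in(0,1)$, (3.4.5) gives $|\partial_\xi\log M|\le\pi/2$. Together with (4.2.1) and (A.6.3), this yields

$$Y(c)\asymp n^{-1/2}M(u,c)=n^{-\gamma_\rho(c)/2+o(1)}.$$

Since $d_u\ge0$, (3.4.6) shows that $|Y|\le Y(c_\delta)$ on $|c-1/a|\le\delta$. Hence $\Delta$ extends holomorphically to $|t|\le2t_2$, with

$$\sup_{|t|\le2t_2}|\Delta(t)|\le n^{-\gamma_\rho(c_\delta)/2+o(1)},\qquad |\Delta'(0)|=n^{-\gamma_\rho(1/a)/2+o(1)}. \tag{A.6.5}$$

We use the two-constants theorem (Ransford, 1995, §4.3). If a holomorphic function is bounded by $K_2$ on a disc and by $K_1\le K_2$ on a segment inside it, then it is bounded by $K_1^{w}K_2^{1-w}$. Here $w$ is the harmonic measure of the segment in the slit disc.

Apply this to $\int_{t_1}^t\Delta$ and the segment $[t_1,t_2]$. On the circle $|t|=t_1/2$ we have $w\ge\alpha$, for some $\alpha\in(0,1)$ depending only on $t_1$ and $t_2$. Cauchy's estimate on that circle gives

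$$|\Delta'(0)|\le C\,\|\Delta\|_{L^2[t_1,t_2]}^{\alpha}\Big(\sup_{|t|\le2t_2}|\Delta(t)|\Big)^{1-\alpha}.$$

Combining this with (A.6.5),

$$\int_{t_1}^{t_2}\Delta(t)^2\,dt\ \ge\ n^{-\gamma_\rho(1/a)-\frac{1-\alpha}{\alpha}\left(\gamma_\rho(1/a)-\gamma_\rho(c_\delta)\right)+o(1)} .$$

Apply Lemma 4.2.2 and let $\delta\downarrow0$. □
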